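# Thresholds of Validity for the Withdrawn Loss Bound of the Set Covering Machine

Claude

*Autonomous unpublished manuscript*

## Abstract

Hussain et al. (2007) showed that a loss bound of Marchand and Shawe-Taylor (2002) for the set covering machine (SCM) fails when one class is almost entirely misclassified. They replaced it by a bound that can be twice as large. We study when this replacement is needed. The answer involves the *skew* $V$ of the compression set, which measures how unequally that set draws on the two classes.

For any compression scheme that keeps $d$ examples and makes $k$ training errors, we prove that the withdrawn bound holds exactly as stated under four conditions. Both classes must be large enough for the chosen confidence. A small enough fraction of each must be kept. The training error rate on each must be at most a fixed $r<r^*=0.578\ldots$. Finally, $V\le(2-\gamma)\ln(d+1)+2k$ for a fixed $\gamma>0$.

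The constant $r^*$ is optimal even for a single ball, and the coefficient 2 of the logarithm is optimal for general schemes. Moreover, on strongly imbalanced data in high dimension, the bound fails for SCMs that make *no training error* and keep a vanishing fraction of each class. In our example the term missing from the bound is asymptotic to $V/2$. We give a corrected bound, valid for all sample sizes, that matches it.

**Keywords:** set covering machines, sample compression, lower bounds, imbalanced data

## 1. Introduction

A sample-compression bound charges a classifier for the number of ways in which its defining examples could have been selected (Littlestone and Warmuth, 1986; Floyd and Warmuth, 1995). When one class is rare, there are few ways to select examples from it. It is then attractive to count the selections class by class, while still bounding the overall loss.

Marchand and Shawe-Taylor (2002) stated such a bound for the SCM, which we call the *2002 bound*. Hussain et al. (2007) found an error in its proof and observed that it gives a small value to a classifier that errs on nearly all positive examples. Their replacement treats the two classes separately, and so pays for the compression set twice. They mention regimes in which the 2002 bound might still hold, but do not determine them. These regimes indicate how much of the factor two can be recovered.

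One might expect the 2002 bound to be safe for sparse classifiers with no training error. We show in Section 3 that it is not. With $m_p$ positive examples, slightly more than $2\sqrt{m_p\ln m_p}$ positive centers, together with a vanishing fraction of the negative examples, can break it. Setting aside a compression set changes the class proportions of the remaining sample, and a conjunction of balls can exploit this change.

In Section 4 we correct the bound by one relative-entropy term. We then prove that no correction is needed under the four conditions listed in the abstract. Section 5 compares the resulting bounds. Throughout, both kinds of error have unit cost, as in the 2002 bound.

Lower bounds for sample compression usually identify a rate up to a constant factor (see Hanneke and Kontorovich, 2019). This cannot decide the present question, because the missing term is of lower order than the logarithm of the number of compression sets. Sharper guarantees are available under stability or preference assumptions (Bousquet et al., 2020; Campi and Garatti, 2023; Garatti and Campi, 2026), which the 2002 bound does not make.

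We borrow two standard devices. Classifiers with independent random errors were used by Langford (2005) to show that a union bound is tight. Counting covers by the second moment method is familiar from domination in random graphs (Wieland and Godbole, 2001).

## 2. Preliminary Definitions

The training set $S=S_p\cup S_n$ consists of $m$ independent examples, of which $m_p$ are positive and $m_n$ negative. The index $y$ ranges over $\{p,n\}$. The class probabilities are $q_p,q_n\in(0,1)$. A classifier $f$ with error probability $e_y$ on class $y$ has loss $\mathrm{er}(f)=q_pe_p+q_ne_n$. We write $H$ for the binary entropy and $\mathrm{kl}$ for the binary relative entropy, both in nats.

A *compression set* consists of three disjoint sets of examples: $c_p$ positive centers, $c_n$ negative centers and $b$ further positive examples. A *reconstruction function* is any fixed measurable map from such triples to classifiers.

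For the SCM, the classifier is a conjunction with one ball per center. The radius of each ball is the distance to a positive example of the compression set, called its border.

- A negative center rejects the open ball that reaches the closest such example.
- A positive center rejects everything outside the closed ball that reaches the furthest such example.

The compression set is thus classified correctly, as the 2002 bound requires. As in Section 4 of Hussain et al. (2007), a positive center may also serve as a border, and $b$ counts only the borders that are not centers. Theorem 3 uses this possibility.

Put $d_p=c_p+b$ and $d_n=c_n$. Of the $N_y=m_y-d_y$ examples of class $y$ outside the compression set, let $k_y$ be misclassified and $s_y=N_y-k_y$ be correctly classified. The totals over both classes are $d,N,k,s$, and we assume $s>0$. With $\zeta(j)=6/(\pi^2(j+1)^2)$, define

$$B=\binom{m_p}{c_p}\binom{m_p-c_p}{b}\binom{m_n}{c_n}\binom{N_p}{k_p}\binom{N_n}{k_n},\qquad \delta_0=\delta\,\zeta(c_p)\zeta(c_n)\zeta(b)\zeta(k_p)\zeta(k_n).$$

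The 2002 bound asserts that, with probability at least $1-\delta$,

$$\mathrm{er}(f)\le1-\exp\Big(-\frac1s\Big[\ln B+\ln\frac1{\delta_0}\Big]\Big).\tag{1}$$

**Definition 1** *Let $\mu=m_pm_n/m$. The* skew *of a compression set and the* excess *of its classifier are*

$$V=\mu\Big(\frac{d_p}{m_p}-\frac{d_n}{m_n}\Big)^2,\qquad \Gamma=s\ln\frac1{1-\mathrm{er}(f)}-\ln B .$$

Equation 1 says that $\Gamma\le\ln(1/\delta_0)$. For lower bounds we use $\Gamma\ge s\cdot\mathrm{er}(f)-\ln B$.

Finally, for $0<r<1$ let

$$h(r,x)=x+r\ln x+(1-r)\ln(1-x),\qquad g(r)=\max_{0<x<1}h(r,x)=h(r,\sqrt r).$$

The function $g$ is convex, being a maximum of affine functions. It tends to 0 at 0 and to 1 at 1, and $g(1/2)<0$. Hence it has a unique root $r^*\in(0,1)$, and is negative below it and positive above it. Numerically, $0.578<r^*<0.579$.

## 3. Where the Bound Is Incorrect

Our SCM examples are built in the following *ideal model*. After the labels are drawn, each pair of examples independently receives a *level* in $\{-2,-1,0,1\}$, with a law that depends only on the two labels. Distance is an increasing function of level. The loss of an SCM is computed on a test example whose levels are drawn afresh.

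**Lemma 2** *Suppose that an event determined by the labels and levels of the sample has probability $P$ in the ideal model. Then there is a finitely supported distribution on a Euclidean space under which, with probability at least $P-1/m$, the event occurs and every SCM built from the sample has loss within $m^{-2}$ of its ideal value.*

**Proof** Take $K$ points of each class and draw their symmetric matrix $\omega$ of levels, with zero diagonal. The matrix $I-\omega/(8K)$ is diagonally dominant. It is therefore the Gram matrix of unit vectors, whose squared distances are $2+\omega/(4K)$. Use the uniform distribution within each class.

Let $K\to\infty$ with $m$ fixed. The sample points are distinct with probability tending to one, and their levels then have the ideal law. There are $O(K^m)$ conjunctions of at most $m$ balls, each ball being specified by a center and a threshold on levels. By Hoeffding's inequality and the union bound, all their losses are within $m^{-2}$ of the ideal values with probability tending to one. Take $K$ large and fix $\omega$ by averaging. ∎

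A first example shows that zero training error does not suffice. Let the classes be equally likely and all levels be 0. Make every negative example a center, with one common border. The loss tends to $1/2$, whereas $B=m_p$ and Equation 1 gives $O(\ln m/m)$.

That classifier keeps half of the sample. Our main lower bound shows that failure begins much earlier.

**Theorem 3** *Let $M\to\infty$ through the integers, $m=M^4$ and $q_p=M/m$. Choose $c_p\le M/\ln^3M$ such that $v=c_p^2/M\to\infty$, and put $c_n=\lceil c_p\ln M\rceil$ and $b=0$. There are distributions on Euclidean spaces for which, with probability tending to one, some SCM with these counts makes no training error and satisfies*

$$V=(1+o(1))v,\qquad \Gamma\ge(1/2-o(1))V .$$

*In particular, for fixed $\delta,\gamma>0$ and $c_p=\lceil(2+\gamma)\sqrt{M\ln M}\rceil$, the algorithm that returns such an SCM violates Equation 1 with probability tending to one.*

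**Proof** Put $\alpha=c_p/M$ and $F(t)=\binom t{c_p}(1-\alpha)^{t-c_p}$, and define

$$\lambda=\ln\Big[F(M)\binom m{c_n}\Big]-\sqrt v,\qquad u=\lambda/m .$$

For large $M$ we have $F(M)\ge(e\alpha)^{-c_p}\ge1$, $c_n\le M$ and $c_n=(1-o(1))d$. Therefore

$$(3/4-o(1))\,d\ln m\le\lambda\le d\ln m=o(M),\qquad u\le M^{-3}.\tag{2}$$

Define $\theta$ and $\eta$ by $(1-\theta)^{c_n}=1-\alpha$ and $(1-\eta)^d=u$. Then $\theta\le2\alpha/c_n$ and $\eta\le(\ln m)/d\to0$.

A pair of negative examples has level $-2$ with probability $\eta$. A mixed pair has level $-1$ with probability $\theta$ and level $+1$ with probability $\eta$. All remaining levels are 0.

*The class counts.* Put $z=\min(v,1/\alpha)^{1/4}$. We condition on labels with $|m_p-M|\le z\sqrt M$, an event of probability $1-o(1)$. Then $V=(1+o(1))v$. From

$$\frac{F(t+1)}{F(t)}=\frac{1-c_p/M}{1-c_p/(t+1)}$$

we get $\ln(F(m_p)/F(M))=O(\alpha z^2)=o(1)$. Since also $\alpha z\sqrt M=z\sqrt v=o(v)$, it follows that

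$$F(m_p)=(1+o(1))F(M),\qquad \ln\binom{m_p}{c_p}=\ln\binom M{c_p}+o(v).\tag{3}$$

Moreover $\binom{m_n}{c_n}=(1+o(1))\binom m{c_n}$, because $c_nM/m\to0$.

*Good sets.* Let $C=C_p\cup C_n$ contain $c_p$ positive and $c_n$ negative examples. Call $C$ *good* if

1. no pair in $C_n\times(S_p\setminus C_p)$ has level $-1$;
2. every example of $S_n\setminus C_n$ has level $-2$ with a member of $C_n$ or level $+1$ with a member of $C_p$;
3. at most $4v$ pairs in $C_n\times C_p$ have level $-1$, and no member of $C_n$ has level $+1$ with all of $C_p$.

Consider the SCM whose centers form a good set. Each positive center has its border at level 0, so it rejects exactly the negative points at level $+1$. Each negative center has its border at level $-1$ or 0. It rejects itself and the negative points at level $-2$. If its border is at level 0, it also rejects the positive points at level $-1$. By conditions 1 and 2, there is no training error.

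By condition 3, all but at most $4v$ negative centers have their border at level 0. Thus $e_n=u$ and $e_p\ge\alpha-4v\theta$. As $4v\theta M\le8vc_p/c_n=o(v)$, we obtain $s\cdot\mathrm{er}(f)\ge c_p+\lambda-o(v)$. Equation 3 gives $\lambda=\ln B+(M-c_p)\ln(1-\alpha)+o(v)$. Hence

$$\Gamma\ge M\big[\alpha+(1-\alpha)\ln(1-\alpha)\big]-o(v)\ge v/2-o(v).\tag{4}$$

It remains to show that the number $Z$ of good sets is positive with probability $1-o(1)$.

*First moment.* The three conditions concern disjoint sets of pairs. The first has probability $a=(1-\alpha)^{m_p-c_p}$. The second has probability $(1-u)^{m_n-c_n}=(1+o(1))e^{-\lambda}$, by Equation 2. The third has probability $1-o(1)$, because the number of pairs at level $-1$ is binomial with mean at most $2v$, and $c_n\eta^{c_p}\to0$. By Equation 3,

$$\mathbb EZ=(1+o(1))e^{\sqrt v}\to\infty .$$

*Second moment.* For another set $C'$, let $i=|C'\setminus C|$ and $j=|C_n\cap C'_n|$. The two sets share at most $jm_p$ pairs in condition 1, and $(1-\theta)^{-m_p}\le2$ for large $M$. So both satisfy condition 1 with probability at most $\min(a,2^ja^2)$.

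A negative example outside $C\cup C'$ meets condition 2 for both sets with probability $1-2u+u^{1+i/d}$. These $m-O(M)$ events are independent of each other and of condition 1. Consequently, uniformly in $C'$,

$$P\{C'\text{ good}\mid C\text{ good}\}\le(1+o(1))\min(1,2^ja)\exp\big(-\lambda(1-u^{i/d})\big).$$

If $i\ge d/2$, then $\lambda u^{i/d}\le M^{-1/2}$. The average of $2^j$ over all $C'$ is at most

$$\sum_t\binom{c_n}t(c_n/m_n)^t\le\exp(c_n^2/m_n)=1+o(1).$$

The conditional probabilities of these sets therefore sum to at most $(1+o(1))\mathbb EZ$.

If $1\le i<d/2$, concavity gives $1-u^{i/d}\ge(2i/d)(1-\sqrt u)$. By Equation 2, each conditional probability is at most $m^{-(3/2-o(1))i}$. There are at most $(dm)^i\le m^{5i/4}$ such sets for each $i$, so their total contribution is $o(1)$.

Adding the term $C'=C$, we find $\mathbb EZ^2\le(1+o(1))(\mathbb EZ)^2$. Thus $P\{Z>0\}\to1$, and Lemma 2 transfers the result to a Euclidean space.

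For the last assertion, $\ln(1/\delta_0)=(2+o(1))\ln M$, whereas $v/2\ge(2+2\gamma)\ln M$. ∎

The violating SCMs have $V/\ln(d+1)$ as close to 8 as we wish. With an arbitrary reconstruction function, failure begins at 2.

**Theorem 4** *Fix $\delta,\gamma>0$. There is a sequence of distributions and reconstruction functions, with both classes growing, for which the following has probability tending to one. Some classifier with $k=0$, $d_n=0$, $d_p=o(m_p)$ and $V\le(2+\gamma)\ln(d+1)$ violates Equation 1.*

**Proof** Keep $m=M^4$ and $q_p=M/m$, and take $c_n=b=0$. Choose $\beta>0$ with $2(1+2\beta)^2<2+\gamma$. Let $c_p$ range over the integers between $(1+\beta)\sqrt{M\ln M}$ and $(1+2\beta)\sqrt{M\ln M}$. For each value define $\alpha,v,F$ as above, and put $\lambda=\ln F(M)+\frac12\ln M$.

Take $K$ points per class. To every set $C$ of $c_p$ positive points assign an independent random classifier that is correct on $C$. It errs independently on each other positive point with probability $\alpha$, and on each negative point with probability $\lambda/m$. As in Lemma 2, for large $K$ we may assume that the sample points are distinct and that all losses are within $m^{-2}$ of their nominal values.

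Condition on $|m_p-M|\le(\ln M)^{1/4}\sqrt M$. Equation 3 and the required inequality for $V$ then hold throughout the range of $c_p$. For each size, the expected number of sets $C\subseteq S_p$ with no training error is

$$F(m_p)(1-\lambda/m)^{m_n}=(1+o(1))M^{-1/2}.$$

The sum over all sizes tends to infinity. The events for different sets are independent, so one of them occurs with probability $1-o(1)$. The calculation leading to Equation 4 gives, for that set,

$$\Gamma\ge v/2+\tfrac12\ln M-o(\ln M)\ge(1+\beta-o(1))\ln M .$$

This exceeds $\ln(1/\delta_0)=(1+o(1))\ln M$. Finally, fix the random classifiers by averaging. ∎

We now turn to the failure found by Hussain et al. (2007). It does not require the error rate on the positive class to approach one.

**Theorem 5** *Fix $\delta>0$ and $r\in(r^*,1)$. There is a sequence of distributions on Euclidean spaces, with both classes growing, for which the following has probability tending to one. An SCM with a single ball, $k_p=\lfloor rm_p\rfloor$, $k_n=0$ and $V=o(1)$ violates Equation 1.*

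**Proof** Put $x=\sqrt r$, $m=\lceil\exp(M[\mathrm{kl}(r\|x)+g(r)/2])\rceil$ and $q_p=M/m$. Give every pair of negative examples level $-2$. Give each mixed pair level $-1$ with probability $x$. All other levels are 0.

With probability tending to one, $m_p=(1+o(1))M$. Each negative example then has exactly $\lfloor rm_p\rfloor$ positive examples at level $-1$ with probability $\exp(-M[\mathrm{kl}(r\|x)+o(1)])$, independently of the others. So, with probability $1-o(1)$, one of them does.

Use that example as the center, with a border at level 0. Then $d=2$, $V=o(1)$, $e_n=0$ and $s\cdot\mathrm{er}(f)=(x+o(1))M$. On the other hand,

$$\ln(B/\delta_0)\le M\big[\mathrm{kl}(r\|x)+g(r)/2+H(r)+o(1)\big]=M\big[x-g(r)/2+o(1)\big].$$

Since $g(r)>0$, Lemma 2 completes the proof. ∎

## 4. Where the Bound Is Correct

The results of this section hold for every distribution and every reconstruction function. We first supply the missing term, starting from the corrected conditional probability in Section 3 of Hussain et al. (2007).

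**Theorem 6** *With probability at least $1-\delta$, simultaneously for all compression sets,*

$$\mathrm{er}(f)\le1-\exp\Big(-\frac1s\Big[\ln B+\ln\frac1{\delta_0}\Big]-\mathrm{kl}\Big(\frac{s_p}s\,\Big\|\,q_p\Big)\Big).$$

*If the five counts $(c_p,c_n,b,k_p,k_n)$ are fixed in advance, $\delta_0$ may be replaced by $\delta$.*

**Proof** Condition on the labels and fix the five counts. There are $B$ choices for the positions of the compression set and of the errors. Given one choice and the compression examples, the remaining examples are all correct with probability $\prod_y(1-e_y)^{s_y}$. Hence, except with probability $\delta_0$, every classifier with these counts has $\prod_y(1-e_y)^{s_y}\ge\delta_0/B$. The values of $\delta_0$ sum to at most $\delta$.

The weighted arithmetic-geometric mean inequality now gives

$$1-\mathrm{er}(f)\ge\prod_{y:s_y>0}\Big(\frac{q_y(1-e_y)}{s_y/s}\Big)^{s_y/s}\ge(\delta_0/B)^{1/s}\exp\big(-\mathrm{kl}(s_p/s\,\|\,q_p)\big).\qquad∎$$

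To evaluate this bound from data, maximize it over those $q_p$ with $m\,\mathrm{kl}(m_p/m\|q_p)\le\ln(2/\delta')$. By the Chernoff bound, this adds $\delta'$ to the failure probability.

The next lemma relates the new term to the skew.

**Lemma 7** *If $m_y>0$ and $d_y\le\kappa m_y$ for both classes, with $\kappa<1$, then*

$$N\,\mathrm{kl}\Big(\frac{N_p}N\Big\|q_p\Big)-m\,\mathrm{kl}\Big(\frac{m_p}m\Big\|q_p\Big)\le\frac V{2(1-\kappa)}+|m_p-mq_p|\sqrt{V/\mu}.$$

**Proof** Write $\alpha_y=d_y/m_y$ and $\bar\alpha=d/m$. The left side equals

$$\sum_ym_y(1-\alpha_y)\ln\frac{1-\alpha_y}{1-\bar\alpha}+\sum_yd_y\ln\frac{mq_y}{m_y}.$$

In the first sum, expand $t\ln t$ about $1-\bar\alpha$. The linear terms cancel, the second derivative is at most $1/(1-\kappa)$, and $\sum_ym_y(\alpha_y-\bar\alpha)^2=V$. By $\ln t\le t-1$, the second sum is at most $(\alpha_p-\alpha_n)(mq_p-m_p)$. ∎

**Corollary 8** *Take $m$, $q_p$ and the counts of Theorem 3. With probability tending to one, every classifier with these counts and no training error has $\Gamma\le(1/2+o(1))V$.*

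**Proof** Apply the fixed-count form of Theorem 6 with $\delta=e^{-\sqrt v}$, noting that $s_y=N_y$. With probability $1-o(1)$ we have $|m_p-M|\le v^{1/4}\sqrt M$. In that case

$$m\,\mathrm{kl}(m_p/m\|q_p)\le(m_p-M)^2/(mq_pq_n)=o(v).$$

Lemma 7 with $\kappa=o(1)$ gives the result. ∎

The term $V/2$ of Theorem 3 is therefore asymptotically exact. For its prescribed counts, the worst-case failure probability of the 2002 bound passes from 0 to 1 at $c_p=2\sqrt{M\ln M}$.

Theorem 6 does not imply Equation 1 even when $V=0$, since the fluctuations of $m_p$ keep the extra term positive. To remove that term, we sum over $m_p$ instead of conditioning on it.

**Theorem 9** *Fix $\delta\in(0,1)$, $\gamma\in(0,1]$ and $r\in(0,r^*)$. There exist $\kappa=\kappa(\gamma,r)>0$ and $m_0=m_0(\delta,\gamma,r)$ with the following property. With probability at least $1-\delta$, Equation 1 holds simultaneously for all compression sets that satisfy*

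$$m_y\ge m_0,\quad d_y\le\kappa m_y,\quad k_y\le rm_y\quad(y=p,n),\qquad V\le(2-\gamma)\ln(d+1)+2k.\tag{5}$$

**Proof** Let $a=\min\{-g(r),-h(0,1/4)\}$, so that $0<a<0.04$. The function $h$ is affine in its first argument, and $h(0,\cdot)$ is decreasing. Hence

$$h(\rho,x)\le-a\qquad(0\le\rho\le r,\ \ 1/4\le x<1).\tag{6}$$

Put $\tau=a/400$. Choose $\kappa\le\min(a/24,\gamma/50)$ with $H(\kappa)+\kappa\ln3\le\tau^2/2$. In this proof $o(1)$ refers to $m_0\to\infty$, uniformly in $m$, the distribution and the reconstruction function.

*Two exceptional events.* Let $z=2/\sqrt\delta$. By Chebyshev's inequality, except with probability $\delta/4$,

$$|m_p-mq_p|\le z\sqrt{mq_pq_n}.\tag{7}$$

Together with $m_y\ge m_0$, this implies $m_y=(1+o(1))mq_y$ and $|m_p-mq_p|\le2z\sqrt\mu$.

There are at most $3^{\kappa m}e^{mH(\kappa)}$ ways to assign roles to at most $\kappa m$ positions. For each, apply Hoeffding's inequality to the $N\ge m/2$ other examples. Except with probability $e^{-\tau^2m/2}=o(1)$, all the resulting classifiers satisfy

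$$\varepsilon:=\mathrm{er}(f)\le k/N+\tau.\tag{8}$$

*Many training errors.* Under Equation 5 we have $k_y/N_y\le0.6$. Since $H(t)\ge1.1t$ on $[0,0.6]$, we get $\ln B\ge1.1k-2\ln(m+1)$. Equation 8 gives

$$s\ln\frac1{1-\varepsilon}\le s\ln\frac Ns+\frac{s\tau}{1-\varepsilon}\le k+3\tau m .$$

So Equation 1 holds whenever $k\ge40\tau m$ and $m_0$ is large. If $k<40\tau m$, Equation 8 gives $\varepsilon\le50\tau$. We need only count violations with $\varepsilon\le50\tau$.

*The union bound.* Fix the five counts, which determine $N$, $s$ and $\delta_0$. Call a value of $m_p$ *admissible* if Equations 5 and 7 hold. Write $P_{m,q}(j)=\binom mjq^j(1-q)^{m-j}$.

There are $m!/(c_p!\,b!\,c_n!\,N!)$ assignments of roles, and each has the required labels with probability $q_p^{d_p}q_n^{d_n}$. Given the compression examples, $(k_p,s_p,k_n,s_n)$ is multinomial. Multiplying these factors, the probability of a violation is at most

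$$\mathbb E_f\sum_{m_p\text{ admissible}}P_{m,q_p}(m_p)\,B\prod_ye_y^{k_y}(1-e_y)^{s_y}\;\mathbf 1\{B(1-\varepsilon)^s<\delta_0,\ \varepsilon\le50\tau\}.$$

Here $f$ is reconstructed from independent examples of the required classes. Define

$$w_y=\frac{1-e_y}{1-\varepsilon},\qquad\text{so that}\qquad q_pw_p+q_nw_n=1 .$$

For each $f$ with $\varepsilon\le50\tau$, the sum above is at most $\delta_0T$, where

$$T=\sum_{m_p\text{ admissible}}P_{m,q_p}(m_p)\prod_ye_y^{k_y}w_y^{s_y}.$$

We bound $T$ in two cases.

*One class has a large error.* Suppose that $e_p>1/4$; the other class is symmetric. If $e_p=1$ then $T=0$. Otherwise put $\rho=k_p/m_p$. We use three estimates:

- $\ln w_n\le w_n-1\le q_pe_p/q_n$, which gives $s_n\ln w_n\le(1+o(1))m_pe_p$;
- $\ln w_p\le\ln(1-e_p)+100\tau$;
- $s_p\ge(1-3\kappa)(1-\rho)m_p$.

With Equation 6, they yield

$$\ln\prod_ye_y^{k_y}w_y^{s_y}\le m_p\big[(1-3\kappa)h(\rho,e_p)+3\kappa+100\tau+o(1)\big]\le-am_p/3 .$$

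Thus $T\le e^{-am_0/3}=o(1)$.

*Both errors are at most $1/4$.* Now $e_y\le w_y/3$. Let $W(m_p)=P_{m,q_p}(m_p)/P_{N,q_p}(N_p)$. Since $q_pw_p+q_nw_n=1$, the weights $w_y$ turn one binomial distribution into another:

$$T\le3^{-k}\sum_{m_p\text{ admissible}}W(m_p)\,P_{N,q_pw_p}(N_p)\le3^{-k}\max_{m_p\text{ admissible}}W(m_p).$$

Stirling's formula, the inequality $N_pN_n/N\le\mu$ and Lemma 7 give

$$\ln W\le\frac V{2(1-\kappa)}+2z\sqrt V+o(1).\tag{9}$$

For fixed counts, $V\le d^2/m_0\to0$, so $T\le(1+o(1))3^{-k}$.

We also need a bound that is uniform in the counts. Equation 9 gives $\ln W\le(1/2+\gamma/25)V+O(1)$, with a constant depending only on $\delta$ and $\gamma$. We have $(1/2+\gamma/25)(2-\gamma)\le1-\gamma/4$ and $1+2\gamma/25<\ln3$. The last condition of Equation 5 therefore implies

$$T=O\big((d+1)^{1-\gamma/4}\big).$$

*Summing over the counts.* Since $d+1\le(c_p+1)(c_n+1)(b+1)$, the series $\sum\delta_0(d+1)^{1-\gamma/4}$ converges. By dominated convergence, the two cases together contribute at most

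$$\delta\Big(\sum_{j\ge0}\zeta(j)3^{-j}\Big)^2+o(1)\le0.55\,\delta+o(1).$$

Adding the exceptional events gives $0.8\,\delta+o(1)$, which is below $\delta$ for large $m_0$. ∎

By Theorem 5, $r^*$ cannot be increased in Theorem 9, even for the SCM. By Theorem 4, the coefficient of $\ln(d+1)$ cannot exceed 2. By Theorem 3, it cannot exceed 8 even if only SCMs are considered.

## 5. Discussion and Comparisons with Other Bounds

Consider classifiers with no training error. Fix $\delta$, let both classes grow, and suppose that $d\ge1$, $d_y\le m_y/2$ and $\ln B=o(\min_ym_y)$. Each class-wise bound of Hussain et al. (2007) is then $(1+o(1))\ln B/m_y$. Their Theorem 5 gives $(2+o(1))\ln B/m$, while Equation 1 gives $(1+o(1))\ln B/m$.

Under Equation 5, their bound can thus be halved by returning to the formula it replaced. No larger factor is available throughout this regime. The SCMs of Theorem 3 lie in it, satisfy Equation 5 when $v$ grows slowly, and have loss at least $\ln B/m$.

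The bound of Marchand and Sokolova (2005) pays for the compression set only once, but it selects every example from all $m$ positions. For fixed $d_p$ and $d_n=0$, its leading term exceeds that of Equation 1 by the factor $\ln m/\ln m_p$. This factor is unbounded as the imbalance grows.

The constants $\kappa$ and $m_0$ of Theorem 9 have not been optimized, so Theorem 6 is the result to use on a given data set.

**Example 1** Take $m_p=1000$, $m_n=3000$, $c_p=c_n=5$ and $b=10$, as in Figure 2 of Hussain et al. (2007). Let there be no training error, and let the total failure probability be $0.05$. The skew is about $0.13$, and the bounds are approximately as follows.

| Bound | Value |
|---|---|
| 2002 formula (Equation 1) | 0.034 |
| Theorem 6, with $\delta=\delta'=0.025$ | 0.035 |
| Marchand and Sokolova (2005) | 0.036 |
| Hussain et al. (2007), Theorem 5 | 0.068 |

## 6. Conclusion

For large classes and proportionally small compression sets, we have identified two ways in which the 2002 bound fails. One is a training error rate above $r^*=0.578\ldots$ on one class. The other is a skewed compression set, which can break the bound without a single training error. Below both thresholds, the bound is correct as originally stated.

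Some questions remain open. For SCMs whose counts are chosen from the data, we have located the critical coefficient of $\ln(d+1)$ only between 2 and 8. We do not claim that the allowance $2k$ in Equation 5 is optimal. Our SCM lower bounds use high dimension, strong imbalance and exhaustive search, so they leave open whether the greedy algorithm, or any SCM on balanced data, fails at the same scale.
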